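\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cov}{\mathrm{Cov}}
\begin{document}

\noindent A SHORT PROOF OF THE CONVERGENCE RATES FOR ADDITIVE
REGRESSION IN CONTINUOUS TIME

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Debbarh and Maillot stated that marginal integration estimates the
additive regression function of a mixing continuous time process at
the univariate rate, both in quadratic mean and uniformly with
probability one. We derive both rates from one elementary lemma, with
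no coupling, no quoted exponential inequality and no quoted theorem on
density estimation. The original statements need two small
corrections, as we show by examples.

\section{Introduction and motivations}

An additive regression function of $d$ variables can be estimated as
accurately as a function of one variable \cite{Stone}. Marginal
integration \cite{LN,Newey} is one way to do so, and it was studied for
mixing sequences in \cite{CSV}. Following the work of Bosq \cite{Bosq}
on kernel estimators in continuous time, Debbarh and Maillot \cite{DM}
gave its quadratic and uniform rates for a process observed on $[0,T]$.

Their proof treats the components and their centering constants
separately. It uses Bradley's coupling and Bernstein's inequality, and
it imports from Bosq a uniform rate for the density estimator. The
other usual route to uniform rates \cite{Hansen,MT} goes through the
exponential inequality of Rio \cite{Rio} and Liebscher \cite{Lieb},
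which also rests on a coupling. We make two simplifications. First, the
whole estimator is a single time average, whose weight has bounded
$L^1$ norm and supremum $O(T^{1/(2k+1)})$. The density estimator has
the same two properties, so one lemma covers everything. Second, this
lemma needs no independent blocks: conditioning and Markov's inequality
suffice.

Consider a measurable process $\Z_t=(\X_t,Y_t)$ with values in
$\R^d\times\R$, each $\Z_t$ having the law of $(\X,Y)$. Let $f$ be the
density of $\X$. For a measurable function $\psi$, the model is
\[
m(\x):=E(\psi(Y)\mid \X=\x)=\mu+\sum_{l=1}^d m_l(x_l).
\]
The subscript $-l$ means that the $l$-th coordinate is removed. Given
kernels $K_1$ on $\R$, $K_2$ on $\R^{d-1}$ and $K_3$, $K$ on $\R^d$, put
\begin{align*}
\hat f_T(\x)&=\frac1{Th_T^d}\int_0^T K\Big(\frac{\x-\X_t}{h_T}\Big)dt,\\
\widetilde m_{T,0}(\x)&=\frac1{Th_{1,T}^d}\int_0^T
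 K_3\Big(\frac{\x-\X_t}{h_{1,T}}\Big)\frac{\psi(Y_t)}{\hat f_T(\X_t)}\,dt,\\
\widetilde m_{T,l}(\x)&=\frac1{Th_{1,T}h_{2,T}^{d-1}}\int_0^T
 K_1\Big(\frac{x_l-X_{t,l}}{h_{1,T}}\Big)
 K_2\Big(\frac{\x_{-l}-\X_{t,-l}}{h_{2,T}}\Big)
 \frac{\psi(Y_t)}{\hat f_T(\X_t)}\,dt
\end{align*}
for $1\le l\le d$. Take densities $q_1,\dots,q_d$ on $\R$, with
products $q=\bigotimes_j q_j$ and $q_{-l}=\bigotimes_{j\ne l}q_j$. To a
point $\x$ attach the signed measures
\[
\nu_0(d\z)=q(\z)d\z,\qquad
\nu_l(d\z)=\delta_{x_l}(dz_l)\,q_{-l}(\z_{-l})d\z_{-l}-q(\z)d\z .
\]
Since $\int m\,d\nu_l=m_l(x_l)-\int m_lq_l$ for $l\ge1$, the first
identity below holds. The second defines the estimator of \cite{DM}:
\begin{equation}\label{est}
m(\x)=\sum_{l=0}^d\int m\,d\nu_l,\qquad
\widehat m_T(\x)=\sum_{l=0}^d\int\widetilde m_{T,l}\,d\nu_l .
\end{equation}
We read $0/0$ as $0$, and give $\widehat m_T(\x)$ any fixed value when
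its integrals do not exist.

Let $\C=\C_1\times\dots\times\C_d$ be a product of compact intervals,
and $\C^\delta$ its open $\delta$-neighborhood. A kernel of order $r$
has vanishing moments of degrees $1,\dots,r-1$. We keep the labels of
\cite{DM} for the assumptions.
\begin{itemize}\itemsep0pt
\item[(C.1)] $|\psi|\le M<\infty$.
\item[(C.2)] $m$ is of class $C^k$, where $k\ge1$.
\item[(F.1)] $f$ is continuous and bounded, and positive on $\C^\delta$.
\item[(F.2)] $f$ is of class $C^{k'}$ on $\C^\delta$, where $k'>kd$.
\item[(K.1)] Each kernel has a compact support, on which it is continuous.
\item[(K.2)] Each kernel has integral $1$.
\item[(K.3)] $K_1$, $K_2$, $K_3$ have order $k$.
\item[(K.4)] $K$ has order $k'$.
\item[(K.5)] $K_1$ is Lipschitz.
\item[(K.6)] $K$ is Lipschitz.
\item[(Q.1)] Each $q_l$ is of class $C^k$ and vanishes outside $\C_l$.
\item[(D.1)] For $(s,t)$ outside a Borel set $\Gamma\subset\R^2$
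containing the diagonal, the difference of densities
$\gamma_{s,t}=f_{\Z_s,\Z_t}-f_{\Z_s}\otimes f_{\Z_t}$ exists.
\item[(D.2)] $\iint|\gamma_{s,t}(\uu,y,\uu',y')|\,dy\,dy'\le A<\infty$ for
$(s,t)\notin\Gamma$ and $\uu,\uu'\in\C^\delta$.
\item[(D.3)] The area of $\Gamma\cap[0,T]^2$ is $O(T)$.
\item[(H.1)] $h_T=c'(\log T/T)^{1/(2k'+d)}$, with $c'>0$.
\item[(H.2)] $h_{j,T}=c_jT^{-1/(2k+1)}$, with $c_j>0$, $j=1,2$.
\item[(H.2)$'$] $h_{j,T}=c_j(\log T/T)^{1/(2k+1)}$, with $c_j>0$, $j=1,2$.
\item[(A.1)] $\alpha(u)=O(u^{-b})$ for some $b>(d+3)(2+1/k)$.
\end{itemize}
Here $\alpha(u)$ is the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over
$t\ge0$, $E_1\in\sigma(\Z_s,s\le t)$ and $E_2\in\sigma(\Z_s,s\ge t+u)$.
All we use about it is the covariance inequality \cite{Ibr}: for real
variables $W$ and $W'$ measurable with respect to these two
$\sigma$-fields,
\begin{equation}\label{cov}
|\Cov(W,W')|\le4\|W\|_\infty\|W'\|_\infty\,\alpha(u).
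\end{equation}
Both theorems assume (A.1), (C.1)--(C.2), (F.1)--(F.2), (K.1)--(K.4),
(K.6), (Q.1), (D.1)--(D.3) and (H.1).

\begin{theorem}\label{th1}
Assume (H.2) and let $\x\in\C^\delta$. There are events $\Omega_T$ with
$P(\Omega_T^c)=O(T^{-2})$ such that
\[
E\big[(\widehat m_T(\x)-m(\x))^2\,\mathbf 1_{\Omega_T}\big]
=O\big(T^{-2k/(2k+1)}\big).
\]
If $\widehat m_T(\x)$ is truncated to $[-M,M]$, the same bound holds
without the indicator.
\end{theorem}

\begin{theorem}\label{th2}
Assume (K.5) and (H.2)$'$. Then, as $T\to\infty$ through real values,
\[
\sup_{\x\in\C}|\widehat m_T(\x)-m(\x)|
=O\Big(\Big(\frac{\log T}{T}\Big)^{k/(2k+1)}\Big)\quad\mbox{a.s.}
\]
\end{theorem}

Our mixing condition is weaker than the condition $b>2d+10+(6+4d)/k$ of
\cite{DM}, and their H\"older condition (F.3) is not needed. In the
other direction, we have added two things: the indicator or truncation
in Theorem \ref{th1}, and (K.6). The latter serves only to obtain the
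uniform rate of $\hat f_T$, which \cite{DM} invokes in both proofs. We
do not claim that (K.6) is the weakest possible repair, but neither
theorem is true as originally printed.

\begin{proposition}\label{prop}
Let $d\ge2$ and $\x\in\C$. There is a process satisfying all the
conditions of \cite{DM} for which the following hold.

(i) Under (H.2), for every Lipschitz kernel $K$ with (K.1), (K.2), (K.4)
and $K(0)>0$, we have $E(\widehat m_n(\x)-m(\x))^2=\infty$ for all large
integers $n$.

(ii) Under (H.2)$'$, for some continuous kernel $K$ with (K.1), (K.2),
(K.4), we have
$\limsup_{T\to\infty}|\widehat m_T(\x)-m(\x)|\log T\ge1$ a.s.
\end{proposition}

\noindent The proofs of the theorems do not use this proposition.

\section{Proofs}

We first bound general time averages, and then write the estimator as
one of them. Rescaling the kernels, we may take $c'=c_1=c_2=1$, and we
set $a=h_{1,T}=h_{2,T}$. Throughout, $T$ and the integer $n$ are large,
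and $c$ is a positive constant that may change from line to line. For a
bounded measurable function $g$ on $\R^d\times\R$, put
\[
S_T(g)=\frac1T\int_0^Tg(\Z_t)\,dt,\qquad \Delta_T(g)=S_T(g)-Eg(\Z_0).
\]
A constant $B$ being fixed, say that $g$ has \emph{height} $H$ if
$|g(\uu,y)|\le G(\uu)$ for some $G$ that vanishes outside $\C^\delta$ and
satisfies $G\le BH$ and $\int G\le B$.

The bounds of the first lemma are of a known type \cite{Rio,Lieb,Hansen}.
The splitting of the covariances is that of \cite{Bosq,DM}. The rest
combines Bernstein's alternating blocks, the exponential martingale
(see \cite{Freedman}) and the $L^1$ form of (\ref{cov}) (see
\cite{McLeish}). Conditioning is also used in place of coupling in
\cite{Jiang,DedM}.

\begin{lemma}\label{lem1}
Let $1\le H\le T^{1/(2k+1)}$ and $\varepsilon=(H\log T/T)^{1/2}$.
Uniformly in $H$ and in $g$ of height $H$,
\[
E\Delta_T(g)^2\le cH/T\qquad\mbox{and}\qquad
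P\big(|\Delta_T(g)|>c\,\varepsilon\big)\le c\,T^{-d-2}.
\]
\end{lemma}
{\it Proof:} Let $\xi_t=g(\Z_t)-Eg(\Z_t)$. We always have
$|E\xi_s\xi_t|\le\int G^2f\le cH$. Outside $\Gamma$, $|E\xi_s\xi_t|$ is at
most $AB^2$ by (D.2), and at most $cH^2|t-s|^{-2}$ by (\ref{cov}). With
(D.3), this gives
\begin{equation}\label{var}
\iint_{[0,T]^2}|E\xi_s\xi_t|\,ds\,dt
\le cTH+cT\int_0^\infty\min(1,H^2u^{-2})\,du\le cTH,
\end{equation}
and the first bound follows.

Cut $[0,T]$ into $N=\lfloor T\varepsilon\rfloor$ consecutive intervals
$I_i$ of equal length $p\in[1/\varepsilon,2/\varepsilon]$, and set
\[
V_i=\frac\varepsilon H\int_{I_i}\xi_t\,dt,\qquad
D_i=E(e^{V_i}\mid V_j,\ j\le i-2),\qquad
R=\sum_{i=1}^N|D_i-ED_i| .
\]
By Fubini's theorem, $V_i$ lies in the closed $L^2$ span of the $\xi_t$,
$t\in I_i$, so it is measurable with respect to them up to null sets. We
have $|V_i|\le4B$, and $\sum_iEV_i^2\le c\log T$ by (\ref{var}). Apply
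(\ref{cov}) to $\mathrm{sign}(D_i-ED_i)$ and $e^{V_i}$. This gives
$E|D_i-ED_i|\le c\,\alpha(p)$, so that, by (A.1),
\[
P(R>1)\le ER\le cT\varepsilon^b\le c\,T^{-d-2}.
\]
Let $J$ be the set of even indices or the set of odd indices. Successive
conditioning, starting from the largest index, gives
$E\prod_{i\in J}(e^{V_i}/D_i)=1$. This product therefore exceeds $T^{d+2}$
with probability at most $T^{-d-2}$. Moreover, $V_i$ being bounded and
centered,
\[
\log D_i\le D_i-1\le|D_i-ED_i|+cEV_i^2 .
\]
Hence, outside an event of probability at most $c\,T^{-d-2}$,
\[
\sum_{i\in J}V_i\le(d+2)\log T+R+c\sum_iEV_i^2\le c\log T .
\]
Add the two parities, note that
$\sum_iV_i=\varepsilon^{-1}\Delta_T(g)\log T$, and repeat with $-g$.
\hfill$\Box$

\begin{lemma}\label{lem2}
Let $\x$ range over a compact subset of $\R^d$, and let $g_{T,\x}$ have
height $H_T\in[1,T^{1/(2k+1)}]$. Suppose that
\begin{equation}\label{lip}
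\|g_{T,\x}-g_{n,\x'}\|_\infty\le cH_n^2/n
\quad\mbox{when } n\le T\le n+1,\ \|\x-\x'\|\le1/n .
\end{equation}
Then, outside an event of probability $O(n^{-2})$,
\[
\sup_{n\le T\le n+1}\ \sup_\x|\Delta_T(g_{T,\x})|\le c\,(H_n\log n/n)^{1/2}.
\]
\end{lemma}
{\it Proof:} Apply Lemma \ref{lem1} at time $n$ to each of the $O(n^d)$
points $\x'$ of a $1/n$-net. For $T$, $\x$, $\x'$ as in (\ref{lip}), we have
\[
|\Delta_T(g_{T,\x})-\Delta_n(g_{n,\x'})|
\le2\|g_{T,\x}-g_{n,\x'}\|_\infty+\frac2n\|g_{n,\x'}\|_\infty
\le c\,\frac{H_n^2}n .
\]
Finally, $H_n^2/n\le(H_n/n)^{1/2}$ because $H_n^3\le n$. \hfill$\Box$

\medskip
We shall use two elementary facts about a bounded kernel $L$ on $\R^j$
with compact support.
\begin{itemize}\itemsep0pt
\item[(a)] If $L$ has integral $1$ and order $r$, and $\varphi$ is $C^r$ on
an open set, Taylor's formula gives
$\int h^{-j}L((\z-\uu)/h)\varphi(\uu)d\uu=\varphi(\z)+O(h^r)$, uniformly
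on compact subsets.
\item[(b)] If $L$ is Lipschitz, then $h^{-j}L((\x-\uu)/h)$ has local
Lipschitz constant $O(h^{-j-1})$ in $(\x,h)$, uniformly in $\uu$.
\end{itemize}
Note also that each bandwidth varies by $O(1/n)$ over $[n,n+1]$.

\medskip\noindent{\it The density estimator.} Let $\D\subset\C^\delta$ be
compact, and put $\rho_T=\sup_\D|\hat f_T-f|$. For $\x\in\D$, the function
$h_T^{-d}K((\x-\cdot)/h_T)$ has height $H_T=h_T^{-d}$, which is at most
$T^{1/(2k+1)}$ because $k'>kd$. Condition (\ref{lip}) holds by (K.6) and
(b), since $h_T^{-d-1}\le H_T^2$. We have $(H_T\log T/T)^{1/2}=h_T^{k'}$,
and the bias is $O(h_T^{k'})$ by (a). Thus, by Lemma \ref{lem2}, outside
an event of probability $O(n^{-2})$,
\begin{equation}\label{dens}
\rho_T\le c\,h_T^{k'}\le T^{-k/(2k+1)}\le a^k
\qquad\mbox{for all } T\in[n,n+1].
\end{equation}

\noindent{\it The regression estimator.} Let $\x$ range over a compact
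subset of $\C^\delta$. The kernels $L_0=K_3$ and
$L_l(\vv)=K_1(v_l)K_2(\vv_{-l})$ have integral $1$ and order $k$. Define
$w=w_{T,\x}$ by
\begin{align}
w(\uu)&=\sum_{l=0}^d\int a^{-d}L_l\Big(\frac{\z-\uu}a\Big)\nu_l(d\z)
\label{w1}\\
&=\sum_{l=1}^d\frac1aK_1\Big(\frac{x_l-u_l}a\Big)
 \int K_2(\vv)\,q_{-l}(\uu_{-l}+a\vv)\,d\vv\nonumber\\
&\qquad+\int\Big(L_0-\sum_{l=1}^dL_l\Big)(\vv)\,q(\uu+a\vv)\,d\vv .
\label{w2}
\end{align}
Then $\int|w|\le c$ by (\ref{w1}), and $|w|\le c/a$ by (\ref{w2}). The
measures $\nu_l$ are carried by points no farther from $\C$ than $\x$ is.
So all these weights vanish outside one compact set $\D\subset\C^\delta$,
on which $f$ is bounded below. It follows that $|w|$ and
\[
g(\uu,y)=g_{T,\x}(\uu,y)=\psi(y)w(\uu)/f(\uu)
\]
both have height $1/a$. By (\ref{w1}), (a) and (\ref{est}),
\[
Eg(\Z_0)=\int w\,m=\sum_{l=0}^d\int m\,d\nu_l+O(a^k)=m(\x)+O(a^k).
\]
On the event $\Omega_T=\{\rho_T\le a^k\}$, we have
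$|1/\hat f_T-1/f|\le ca^k$ on $\D$. There, Fubini's theorem gives
$\widehat m_T(\x)=S_T(\psi w/\hat f_T)$, which differs from $S_T(g)$ by at
most $ca^kS_T(|w|)$. Since $E|w(\X_0)|\le c$, we conclude that
\begin{equation}\label{main}
|\widehat m_T(\x)-m(\x)|\le|\Delta_T(g)|+ca^k\big(1+|\Delta_T(|w|)|\big)
\qquad\mbox{on }\Omega_T .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

By (\ref{dens}), $P(\Omega_T^c)=O(T^{-2})$. Square (\ref{main}) and apply
the first bound of Lemma \ref{lem1} with $H=1/a$. Under (H.2), we get
\[
E\big[(\widehat m_T(\x)-m(\x))^2\mathbf 1_{\Omega_T}\big]
\le\frac c{Ta}+ca^{2k}=O\big(T^{-2k/(2k+1)}\big).
\]
As $|m(\x)|\le M$, truncation does not increase the error, and it bounds
the contribution of $\Omega_T^c$ by $4M^2P(\Omega_T^c)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

By (Q.1), the integrals in (\ref{w2}) are bounded and Lipschitz in $a$,
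uniformly in $\uu$. With (K.5) and (b), this shows that $w$ has local
Lipschitz constant $O(a^{-2})$ in $(\x,a)$. Hence $g_{T,\x}$ and
$|w_{T,\x}|$, $\x\in\C$, satisfy (\ref{lip}) with $H_T=1/a$. Under
(H.2)$'$, we have $(H_T\log T/T)^{1/2}=a^k$. By Lemma \ref{lem2},
(\ref{dens}) and the Borel--Cantelli lemma, almost surely $\Omega_T$ occurs
for all large $T$ and
\begin{equation}\label{as}
\sup_{\x\in\C}\big(|\Delta_T(g_{T,\x})|+|\Delta_T(|w_{T,\x}|)|\big)=O(a^k).
\end{equation}
The theorem now follows from (\ref{main}). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

Let $(\U_i,Y'_i)$, $i\in\mathbb Z$, be independent standard Gaussian
vectors of $\R^{d+1}$. Take
$\Z_t=(\U_{\lceil t\rceil},Y'_{\lceil t\rceil})$ and $\psi=1$, so that
$m=1$. The density is positive, all its derivatives are bounded, and
$\alpha(u)=0$ for $u\ge1$. The conditions of \cite{DM} on the process
thus hold, with $\Gamma=\{|s-t|\le1\}$. Fix any $K_1,K_2,K_3,q$ allowed
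there, with $K_1$ Lipschitz.

\medskip\noindent{\it Proof of (i):} Since $k'\ge3$, we have
$\int v_1^2K(\vv)d\vv=0$, so $K(\vv^*)<0$ for some $\vv^*$. When
$(\U_1,\dots,\U_n)=(\uu_1,\dots,\uu_n)$,
\[
\widehat m_n(\x)=h_n^d\sum_{i=1}^n\frac{w(\uu_i)}{F_i},\qquad
F_i=\sum_{j=1}^nK\Big(\frac{\uu_i-\uu_j}{h_n}\Big).
\]
The weight $w$ is continuous with integral $1$; choose $\z$ with $w(\z)>0$.
Consider the segment of $\R^{nd}$ given by $\uu_1=\z$ and
$\uu_2=\dots=\uu_n=\z-sh_n\vv^*$, $0\le s\le1$. On it,
\[
F_1=K(0)+(n-1)K(s\vv^*),\qquad F_i=(n-1)K(0)+K(-s\vv^*)\quad(i\ge2).
\]
For large $n$, therefore, $F_1$ goes from a positive to a negative value,
while $F_i>1$ for $i\ge2$ and $w(\uu_1)>0$. By continuity, the same holds
on every sufficiently small translate of the segment. On such a
translate, let $s_0$ be the first zero of the Lipschitz function $F_1$.
Just to the left of $s_0$, $|\widehat m_n(\x)-1|$ is at least a positive
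multiple of $1/(s_0-s)$, which is not square integrable. The Gaussian
density is bounded below on bounded sets, so Fubini's theorem gives (i).

\medskip\noindent{\it Proof of (ii):} Let $\beta$ be the $(k'+1)$-fold
convolution power of $\mathbf 1_{[0,1]}$. Its Fourier transform has a zero
of order $k'+1$ at $2\pi N$ for every integer $N\ge1$. Solving a
Vandermonde system, we find a linear combination of translates of $\beta$
with integral $1$ and order $k'$. Let $K_0$ be its $d$-fold tensor power.
Then $K_0$ is Lipschitz, and all moments of $K_0(\vv)\cos(2\pi Nv_1)$ of
degree at most $k'$ vanish. Consequently
\[
K(\vv)=K_0(\vv)\Big(1+\sum_{j\ge1}\theta_j\cos(2\pi N_jv_1)\Big)
\]
is continuous and satisfies (K.1), (K.2), (K.4), for any summable
$(\theta_j)$ and any positive integers $N_j$. We choose these inductively,
starting from $\theta_1=1$.

Given $\theta_1,\dots,\theta_j\in(0,1]$ and $N_1,\dots,N_{j-1}$, let
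$\hat f_T^{(j)}$ be the estimator built on
\[
G_j(\vv)=K_0(\vv)\Big(1+\theta_j+\sum_{i<j}\theta_i\cos(2\pi N_iv_1)\Big).
\]
Applying (\ref{dens}) to the Lipschitz kernel $G_j/(1+\theta_j)$, we see
that $\hat f^{(j)}_T\to(1+\theta_j)f$ uniformly on $\D$, a.s. By (\ref{as}),
which does not involve $K$, we have $S_T(w/f)\to1$ and $S_T(|w|)=O(1)$
a.s. Also $Th_T^d\to\infty$ and $1/(1+\theta_j)\le1-\theta_j/2$. We can
thus fix an integer $n_j\ge1+e^{3/\theta_j}$ such that, with probability
at least $1-2^{-j}$, the following holds for all $T\in[n_j-1,n_j]$ and
all functions $F$:
\begin{equation}\label{impl}
\max_{1\le i\le n_j}|F(\U_i)-\hat f^{(j)}_T(\U_i)|
\le\frac{3\|K_0\|_\infty}{n_jh_T^d}
\quad\Longrightarrow\quad S_T(w/F)\le1-\frac{\theta_j}3 .
\end{equation}
Put $\theta_{j+1}=1/n_j\le\theta_j/3$. This rule ensures that
$\sum_{i>j}\theta_i\le2/n_j$.

A trigonometric polynomial is almost periodic \cite{Bohr}; in particular,
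it returns to any neighborhood of its value at $0$ with bounded gaps. So,
for each realization, the set of real $s$ such that
\[
\sum_{1\le i,i'\le n_j}\big(1-\cos(2\pi s(U_{i,1}-U_{i',1}))\big)\le1/n_j
\]
has bounded gaps. As $T$ runs over $[n_j-1,n_j]$, $N/h_T$ sweeps an
interval of length proportional to $N$. Choose $N_j$ so large that, with
probability at least $1-2^{-j}$, the point $N_j/h_{T_j}$ belongs to this
set for some $T_j\in[n_j-1,n_j]$. This completes the induction.

At such a time $T_j$, we have $|K-G_j|\le3\|K_0\|_\infty/n_j$ at all the
points $(\U_i-\U_{i'})/h_{T_j}$, $1\le i,i'\le n_j$. Hence
$F=\hat f_{T_j}$ satisfies the hypothesis of (\ref{impl}). By the
Borel--Cantelli lemma, almost surely
$\widehat m_{T_j}(\x)\le1-\theta_j/3\le1-1/\log T_j$ for all large $j$.
\hfill$\Box$

\end{document}
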